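# Capacity of Byzantine Consensus with a Limited Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Vaidya bounded the throughput of Byzantine consensus over capacity-limited links. They matched the bound in complete 4-node networks, with no limit on the number of rounds. We show that rounds and throughput cannot be optimized together. We study deterministic error-free consensus on one long value, and measure throughput by the worst-case total load on each link.

For every $f\ge1$ and $n\ge 3f+1$, we construct complete $n$-node networks in which tolerating $f$ faults in $f+2$ rounds loses an unbounded factor in throughput. In the same networks, the loss with $f+k$ rounds ($10\le k\le f$) is $\log_2(f/k)$ up to an additive constant. The loss with $r\ge12f$ rounds ($f\ge3$) is $1+\Theta(f/r)$. Conversely, in every complete network, $f+7$ rounds lose a factor of at most $n^7$.

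## 1 Introduction

Liang and Vaidya [1] introduced the **capacity** of Byzantine consensus in networks whose links have limited capacity. They proved an upper bound for all networks and showed that it is tight in complete 4-node networks. Their algorithm spreads the cost of mismatched inputs and of fault diagnosis over an unlimited number of rounds, as does their later broadcast algorithm for general networks [2]. If link capacities are ignored, $f+1$ rounds are necessary and sufficient [3, 4]. This report asks how much of the capacity survives a limit on the number of rounds.

There are $n$ nodes, each with an input, and at most $f$ of them are faulty. A consensus algorithm must satisfy three properties.

- *Termination:* each fault-free node produces an output.
- *Consistency:* all fault-free nodes produce the same output.
- *Validity:* if all fault-free nodes have input $x$, that output is $x$.

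When all links have equal capacity and $n=3f+1$, Chen's algorithm [5] gives a constant fraction of the capacity in $f+O(1)$ rounds. We show that no such guarantee holds for unequal capacities. The closest trade-offs we know of are constant-factor bounds. Locher [6] proves an overhead of $3/2$ for a class of time-optimal reliable broadcast algorithms. Lewis-Pye and O'Grady [7] prove a data expansion of about $2.5$ for leader-based protocols with 2-round finality.

### 1.1 Models

#### 1.1.1 Network Model

The network $G$ is synchronous and has node set $V$. The directed link $(u,v)$ carries at most $c_{uv}$ bits per unit time. All networks in this report are *complete*, meaning that every $c_{uv}$ is positive. Logarithms are to base 2.

#### 1.1.2 Adversary Model

The adversary knows the algorithm and all inputs, and controls up to $f$ nodes. Throughout, $f\ge1$ and $n\ge3f+1$. Algorithms are deterministic and must be correct in every execution.

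### 1.2 Capacity of $r$-Round Consensus

In [1] the inputs are infinite bit sequences. The capacity $C_{con}(G)$ is the supremum of the long-run rates at which output bits can be agreed upon. We use two known results.

**Cut bound [1, Theorem 1].** If $S$ and $\gamma$ are disjoint sets of nodes with $1\le|S|\le f$ and $|\gamma|=n-|S|-f$, then $C_{con}(G)\le\sum_{u\in\gamma,\,v\in S}c_{uv}$.

**Classical consensus [4].** If at most $g$ of $N>3g$ nodes are faulty, the nodes can reach consensus on $\ell$-bit values in $g+1$ rounds. Each link carries $O(\ell)$ bits, with a constant depending on $N$.

An *$r$-round algorithm* has $L$-bit inputs. In each round, each node sends a possibly empty binary string on each outgoing link. The string is a function of the node's *view*, which consists of its input and the messages it has received in earlier rounds. Outputs are produced after round $r$.

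The algorithm *fits in time $T$* if, in every execution, each fault-free node $u$ sends at most $Tc_{uv}$ bits in total on each link $(u,v)$. Let $T_r(L)$ be the infimum of such $T$ over all $r$-round algorithms, or $\infty$ if there is no such algorithm.

> The **$r$-round capacity** of $G$ is $C_r(G)=\limsup_{L\to\infty}L/T_r(L)$.

The definition counts only the total on each link, as if idle time could be filled by pipelining independent instances. An upper bound on $C_r$ therefore holds however the rounds are timed. It concerns a single instance, and does not cover algorithms that carry information from one instance to the next.

### 1.3 Main Results

**Theorem 1.** *For all $f\ge1$ and $n\ge3f+1$ there are complete $n$-node networks $G_\delta$ such that $C_{con}(G_\delta)\to1$ as $\delta\to0$. For fixed $r$ and all sufficiently small $\delta$, the following hold.*

*(a) If $r\le f+2$, then $C_r(G_\delta)\le 2n^2\delta$.*

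*(b) If $r=f+k$ with $10\le k\le f$, then*
$$\log\frac fk-1\ \le\ \frac{C_{con}(G_\delta)}{C_r(G_\delta)}\ \le\ \log\frac fk+9 .$$

*(c) If $f\ge3$ and $r\ge12f$, then*
$$1+\frac f{10r}\ \le\ \frac{C_{con}(G_\delta)}{C_r(G_\delta)}\ \le\ 1+\frac{7f}r .$$

Part (a) applies to the complete 4-node networks of [1]. There, two rounds suffice for consensus, but three rounds guarantee no positive fraction of the capacity. By (b), $(1+o(1))f$ rounds guarantee only a vanishing fraction as $f$ grows. By (c), guaranteeing a $1-\varepsilon$ fraction in all complete networks takes $\Omega(f/\varepsilon)$ rounds when $f\ge3$.

The number of rounds in (a) is optimal up to an additive constant.

**Theorem 2.** *Every complete network satisfies $C_{f+7}(G)\ge C_{con}(G)/n^7$.*

The proof of Theorem 1 starts from the observation behind the cut bound: up to $f$ fault-free nodes with differing inputs may be forced to learn the value of the others. We place $f+1$ nodes on a ring, so that they must find out which of them holds that value and also distribute it. The resulting logarithm parallels the message bounds for leader election on rings [8, 9], from which we take the idea of doubling distances. Here the nodes may also use arbitrary codes, and every pair may exchange short messages.

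## 2 Upper Bounds

### 2.1 The Network $G_\delta$

Let $0<\delta\le1/(n+1)$. Divide the nodes into three sets:

- the *hub* $F$, with $f$ nodes;
- the *ring* $R=\{R_0,\dots,R_f\}$, indexed modulo $f+1$;
- a set $W$ of $n-2f-1\ge f$ nodes.

The *ring links* $e_i=(R_i,R_{i-1})$ have capacity 1. The *wide* links have capacity $1/\delta$. They are the links with an endpoint in $F$ and the links from $R_0$ to $W$. All other links are *narrow* and have capacity $\delta$.

The cut bound with $S=\{R_0\}$ and $\gamma=V\setminus(F\cup S)$ gives
$$C_{con}(G_\delta)\le1+n\delta. \tag{1}$$

### 2.2 State Machines

Fix an $r$-round algorithm that fits in time $T$. We may assume that the code of each node enforces the limits $Tc_{uv}$, whatever the node receives. The faulty nodes below also respect these limits.

The *transcript* of a link is its sequence of messages. At most $2^b(T+1)^r$ transcripts have total length at most $b\le T$. Put
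$$\theta=n^2\big(\delta T+r\log(T+1)\big).$$
The joint transcript of all narrow links, which we call the *narrow transcript*, takes at most $2^\theta$ values. A ring link has at most $2^{b+\theta}$ transcripts of total length at most $b$.

Each of Theorems 3–5 is proved through an inequality between $L$, $T$ and $\theta$. That inequality forces $T\to\infty$ as $L\to\infty$, and the theorem then follows from $\theta/T\to n^2\delta$.

A *run with value $x$* is the following state machine. A proper subset $Z$ of the ring is *frozen*. Frozen nodes have arbitrary inputs, and all other nodes have input $x$. Every node executes its correct code. However, the messages between $F$ and $Z$, in both directions, are discarded and replaced by prescribed messages within the link limits.

**Lemma 1.** *In a run with value $x$, every ring node outputs $x$.*

**Proof.** The nodes outside $Z$ see an execution in which $Z$ is faulty and all fault-free inputs are $x$. Since $|Z|\le f$, validity makes $W$ output $x$. The nodes outside $F$ see an execution in which $F$ is faulty. By consistency, the ring has the same output as $W$. ∎

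A *family* is a collection of runs $E(x)$, $x\in X$, such that:

- $E(x)$ has value $x$, and all the runs have the same frozen set;
- the input of each frozen node, and the messages it receives from the hub, do not depend on $x$.

The messages delivered *to* the hub may depend on $x$. In the *basic family* for $Z$, we have $X=\{0,1\}^L$, all frozen inputs are zero, and all prescribed messages are empty.

A family is *quiet* if its runs have the same narrow transcript. Every family has a quiet subfamily containing at least a $2^{-\theta}$ fraction of its runs. A link *agrees through round $s$* in two runs if it carries the same messages in rounds $1,\dots,s$. Every link agrees through round 0. Rounds after $r$ are regarded as empty.

**Lemma 2.** *Take two runs of a family with the same narrow transcript. Suppose a ring link agrees through round $s$, and the next $\ell\ge1$ nodes along the ring are frozen. Then the last of these nodes has the same view through round $s+\ell-1$, and produces the same messages through round $s+\ell$.*

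**Proof.** The view of a frozen node can differ between the runs only on its incoming ring link. Apply this to the $\ell$ nodes in turn. ∎

**Lemma 3 (Splicing).** *Let $E(x)$ and $E(y)$ belong to a quiet family with frozen set $Z$. Let $A$ be a set of consecutive ring nodes with $R_0\notin A$ and $Z\cup A\ne R$. Suppose the ring links entering and leaving $A$ agree through round $t$.*

*Define a run with value $x$ and frozen set $Z\cup A$ as follows. The frozen nodes get their inputs and hub messages from $E(y)$. The hub receives from them what it receives in $E(x)$.*

*Then, through round $t$, the nodes in $A$ have their views from $E(y)$, and all other nodes have their views from $E(x)$.*

**Proof.** Use induction on the round. Frozen nodes outside $A$ have the same inputs and hub messages in $E(x)$ and $E(y)$, so only links between $A$ and its complement need checking. Since $R_0\notin A$, each of these is a narrow link, one of the two ring links, or a link with an endpoint in the hub. The first two kinds agree through round $t$. The third kind delivers the required messages by construction. ∎

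We call this operation *splicing $A$ from $E(y)$ into $E(x)$*. For fixed $y$ and varying $x$, the spliced runs again form a family.

### 2.3 At Most $f+2$ Rounds

**Theorem 3.** $C_{f+2}(G_\delta)\le2n^2\delta$.

**Proof.** Take the basic family for $Z=R\setminus\{R_f\}$, and a quiet subfamily $X$ with $|X|\ge2^{L-\theta}$. By Lemma 2, $R_0$ sends the same messages through round $f$ in all these runs. Fix $y\in X$. For each $x\in X$, define two executions together, round by round.

1. In $\alpha$, the hub is faulty. The ring nodes have their inputs and hub messages from $E(y)$. The nodes in $W$ have input $x$, and the hub sends them what it sends them in $\beta$.
2. In $\beta$, the set $Z$ is faulty, and all other nodes have input $x$. The nodes in $F\cup\{R_f\}$ receive from $Z$ what they receive in $E(x)$. The nodes in $W$ receive from $Z$ what they receive in $\alpha$.

Induction on the round gives the following.

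- Through round $f$, the views of $W$ in both executions are those of $E(x)$.
- Through round $f+1$, the views of the ring in $\alpha$ are those of $E(y)$.
- Through round $f+1$, the views of $F\cup\{R_f\}$ in $\beta$ are those of $E(x)$.

Indeed, every link between $W$ and the ring is narrow, except the links leaving $R_0$, and those agree through round $f$.

Through round $f+2$, the messages from $R_f$ to $W$ therefore follow the common narrow transcript in both executions. The messages from $F\cup Z$ to $W$ coincide by definition. So $W$ cannot distinguish $\alpha$ from $\beta$. By validity in $\beta$ and consistency in $\alpha$, the ring outputs $x$ in $\alpha$.

In $\alpha$, the inputs and hub messages of the ring do not depend on $x$. Hence the narrow transcript of $\alpha$ determines $x$. This gives $|X|\le2^\theta$, so $L\le2\theta$. ∎

### 2.4 $f+k$ Rounds

With only $k$ spare rounds, a value must start around the ring before it can be compared with distant competitors. We make $m$ values cross one link in succession, each while it still appears to be the value that must be output.

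**Theorem 4.** *If $k,m\ge1$ and $2^{m-1}(k+2)\le f$, then*
$$C_{f+k}(G_\delta)\le\frac1m+(m+2)n^2\delta .$$

**Proof.** Let $r=f+k$. For $1\le j\le m$, put
$$p_j=2^{j-1}(k+2),\qquad u_j=R_{p_j},\qquad t_j=p_j-1 .$$
Let $t_0=0$ and $L'=L-(m+2)\theta$. Let $e=e_{k+2}$ be the ring link leaving $u_1$.

For $j=1,\dots,m$ we construct a family $E(x)$, $x\in X_j$, with three properties.

1. The unfrozen ring nodes are $u_j,\dots,u_m$.
2. $|X_j|\ge2^{L-(j-1)\theta}$.
3. The messages on $e$ through round $t_{j-1}$ do not depend on $x$, and have total length at least $(j-1)L'$.

For $j=1$, use the basic family. Given the family for $j$, choose a quiet subfamily $X_{j+1}$ with $|X_{j+1}|\ge2^{L-j\theta}$.

Each of the nodes $R_0,u_j,\dots,u_m$ is immediately preceded on the ring by at least $t_j$ frozen nodes. For $R_0$ these are $R_{p_j-1},\dots,R_1$, and the frozen stretch preceding $u_m$ contains the same nodes. For $j\le i<m$, there are $p_i-1\ge t_j$ frozen nodes between $u_{i+1}$ and $u_i$. By Lemma 2, throughout the quiet subfamily,
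$$\text{the ring links entering }R_0,u_j,\dots,u_m\text{ agree through round }t_j. \tag{2}$$

*Step 1: some run puts $L'$ more bits on $e$ by round $t_j$.*

If $j<m$, fix $y^*\in X_{j+1}$. For each $x\in X_{j+1}$, splice $\{R_{p_j+1},\dots,R_{p_m}\}$ from $E(y^*)$ into $E(x)$, and call the result $E'(x)$. By (2), Lemma 3 applies with $t=t_j$. If $j=m$, let $E'(x)=E(x)$. In either case, $u_j$ is the only unfrozen ring node in the family $E'$. Also, $e$ carries the same messages in $E'(x)$ and $E(x)$ through round $t_j$.

Follow the ring from the head $R_{k+1}$ of $e$ to the predecessor $R_{p_j+1}$ of $u_j$. This stretch consists of
$$(k+2)+(f-p_j)=r-t_j+1$$
frozen nodes. Suppose $E'(x)$ and $E'(x')$ have the same narrow transcript, and $e$ agrees through round $t_j$. By Lemma 2, the last node of the stretch has the same view through round $r$. By Lemma 1, $x=x'$.

By property 3, $x$ is therefore determined by the narrow transcript of $E'(x)$ and the messages on $e$ in rounds $t_{j-1}+1,\dots,t_j$. Let $b$ be the largest total length of these messages, and let it be attained at $x=y$. Then
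$$2^\theta\cdot2^{b+\theta}\ge|X_{j+1}|\ge2^{L-j\theta},$$
so $b\ge L'$. Thus in $E(y)$, the link $e$ carries at least $jL'$ bits through round $t_j$.

*Step 2: these bits can be made useless.*

If $j<m$, splice $\{R_1,\dots,R_{p_j}\}$ from $E(y)$ into $E(x)$, for each $x\in X_{j+1}$. Again (2) allows $t=t_j$. The resulting family has unfrozen ring nodes $u_{j+1},\dots,u_m$. The tail of $e$ lies in the spliced set, so in every run $e$ carries the messages of $E(y)$ through round $t_j$. This is the family for $j+1$.

For $j=m$, Step 1 gives a run in which $e$ carries at least $mL'$ bits. Hence $T\ge m\big(L-(m+2)\theta\big)$. ∎

### 2.5 Any Number of Rounds

**Theorem 5.** *If $f\ge3$ and $r>f$, then $C_r(G_\delta)\le\big(1+\frac f{9r}\big)^{-1}+3n^2\delta$.*

**Proof.** Let $g=\lfloor f/2\rfloor$ and $N=\lceil r/g\rceil$. Since $r\ge2g$ and $g\ge f/3$, we have $2N\le3r/g\le9r/f$.

Take the basic family in which only $R_g$ and $R_f$ are unfrozen. Since $f\ge3$, the heads of $e_g$ and $e_f$ are frozen. Let the random variable $X$ be uniform on a quiet subfamily, chosen so that its entropy satisfies $H(X)\ge L-\theta$.

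Let $Q_s$ be the pair of transcripts of $e_g$ and $e_f$ through round $s$ in $E(X)$. By Lemmas 1 and 2, $Q_r$ determines $X$. Apply the chain rule to $N$ windows of $g$ rounds each. It gives an $s$ and a link $e\in\{e_g,e_f\}$ whose transcript $M(X)$ through round $s+g$ satisfies
$$H(M(X)\mid Q_s)\ge H(X)/(2N).$$

Let $Y$ be a copy of $X$ that is conditionally independent of $X$ given $Q_s$. In $E(X)$ and $E(Y)$, the links $e_g$ and $e_f$ agree through round $s$. By Lemma 2, the links $e_1$, $e_0$ and $e_{g+1}$ agree through round $s+g-1$.

Let $A=\{R_1,\dots,R_g\}$ if $e=e_g$, and $A=\{R_{g+1},\dots,R_f\}$ otherwise. Splice $A$ from $E(Y)$ into $E(X)$, with $t=s+g-1$. The tail of $e$ lies in $A$, so the transcript of $e$ in the new run begins with $M(Y)$.

The head of $e$ still has input zero and receives nothing from the hub, and it outputs $X$. Hence the transcript of $e$ and the narrow transcript together determine both $X$ and $M(Y)$. Therefore
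$$T+2\theta\ \ge\ H(X)+H(M(Y)\mid X)\ =\ H(X)+H(M(X)\mid Q_s)\ \ge\ (L-\theta)\Big(1+\frac f{9r}\Big).$$
The equality uses conditional independence and the fact that $Q_s$ is a function of $X$. ∎

## 3 Capacity of the Network $G_\delta$

We now give algorithms for $G_\delta$ that match Theorems 4 and 5. We use the following terminology here and in Section 4.

1. A *short* message has $O(\log L)$ bits, with a constant that may depend on $n$ and $r$. Short messages do not affect $C_r$ in a complete network.
2. The *separators* of a set of strings are the positions at which some two of them first differ. Distinct members of the set have distinct restrictions to the separators. Resolving an ambiguity by naming such a position is the idea of Orlitsky's league problem [10].
3. Sending "to all" includes the sender. Messages that exceed their prescribed format are ignored.

The algorithm has three stages: Preparation, Election and Decision.

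### 3.1 Stage Preparation

This stage is the reduction of Turpin and Coan [11], carried out on separators.

- **Round 1.** Each node sends its input to every hub node.
- **Round 2.** Each hub node sends these $n$ values to all. Node $v$ forms a set $\Lambda_v$ from its input and the values received in this round.
- **Round 3.** Node $v$ sends the separators $J_v$ of $\Lambda_v$ to all.
- **Round 4.** Each node returns to $v$ the restriction of its input to $J_v$. If a member of $\Lambda_v$ matches $n-f$ replies, $v$ *endorses* it.
- **Round 5.** Each node that endorses a value sends every $v$ the restriction of that value to $J_v$. Node $v$ sets $x_v$ to a member of $\Lambda_v$ that matches $f+1$ of these replies, or to its input if there is none. It votes 1 if it received at least $n-f$ replies in this round, and 0 otherwise.

In rounds $6,\dots,f+6$, in parallel with the remaining stages, the nodes run classical consensus on the votes. If the result is 0, they all output a default value.

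**Lemma 4.** *(i) If all fault-free inputs equal $x$, the result of the vote is 1 and every fault-free $v$ has $x_v=x$.*

*(ii) If some hub node is fault-free and the result is 1, all fault-free nodes have the same $x_v$.*

**Proof.** (i) Every fault-free $v$ has $x\in\Lambda_v$ and endorses it. Any other member of $\Lambda_v$ matches only replies from faulty nodes.

(ii) The set $\Lambda_v$ of each fault-free node contains all fault-free inputs. A value endorsed by such a node matches some fault-free input on $J_v$, and hence equals that input.

Suppose fault-free nodes $v$ and $w$ endorse different values. Both values lie in both sets, so their first difference lies in $J_v\cap J_w$. The two groups of $n-f$ supporters share a fault-free node. Its input would have both bits at that position, which is impossible. So fault-free nodes endorse only one value $x$.

Some fault-free node voted 1, so at least $f+1$ fault-free nodes endorse $x$. At each fault-free $v$, then, $x$ is the only member of $\Lambda_v$ that matches $f+1$ replies in round 5. ∎

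### 3.2 Stage Election

This stage starts in round 6. It matters only when the whole hub is faulty, so we analyze it assuming that all nodes outside $F$ are fault-free. In other executions its results may be arbitrary, and each node enforces the message bounds derived below.

Let $\mu$ be the bitwise majority of the values $x_v$, $v\notin F$, with ties broken toward 0. Since $n-f\ge2f+1$, each bit of $\mu$ is held by at least $f+1$ nodes outside $F$. Call one string *better* than another if it agrees with $\mu$ at their first difference. This is a lexicographic order.

A node can compare two strings in two rounds of short messages. It sends the position of their first difference to the nodes outside $F$, and takes the majority of their bits.

The goal is to give every ring node the best value $z$ among $x_{R_0},\dots,x_{R_f}$. We use one of two procedures.

**Lemma 5 (Fast election).** *For $1\le b\le f$, the election can be done in $f+6b-4$ rounds, with at most $(5+\log(f/b))L+O(\log L)$ bits on each ring link and short messages elsewhere.*

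**Proof.** Divide the ring into arcs of between $b$ and $2b-1$ nodes. In each arc, pass the best value seen so far from node to node, using three rounds per link. This takes at most $6(b-1)$ rounds and one value per link. The last node of each arc now *owns* a token, consisting of that value and its own name. Names break ties between tokens.

For the next $f$ rounds, every token moves one link per round unless it is cancelled. When a token reaches another owner, that owner compares it with its own token, even if its own has been cancelled. It then tells all ring nodes to cancel the worse one. If the token arrives in round $g$ of this phase, the worse token does not move after round $g+3$.

The best token is never cancelled and visits every ring node. In two further rounds, each node compares all tokens it has seen and obtains $z$.

Now fix a ring link, and suppose tokens cross it in rounds $d_1<\dots<d_h$ of the token phase. Token $i+1$ reaches the owner of token $i$ in round $d_{i+1}-d_i\ge b$. Both tokens move in round $d_i$, so $d_i\le d_{i+1}-d_i+3$. Equivalently,
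$$d_{i+1}-3\ge2(d_i-3).$$
If $h\ge4$, then $d_4-3\ge3b-2\ge b$, and so $f\ge d_h\ge2^{h-4}b$. Thus $h\le4+\log(f/b)$. ∎

The second procedure spreads the best value prefix by prefix, as in the election algorithm of Casteigts et al. [12].

**Lemma 6 (Pipelined election).** *For $q\ge1$, the election can be done in $q+f-1$ steps of three rounds each. In the first round of a step, each ring link carries at most $L/q+O(\log L)$ bits. All other messages are short.*

**Proof.** Divide each value into $q$ blocks. A *prefix* is an initial sequence of blocks of one of the ring values. Extend the order by declaring a string better than its proper prefixes. Then $z$ is the best prefix.

Each ring node $u$ keeps a prefix $a_u$, initially $x_u$. It also keeps a prefix $s_u$, initially empty, which is known to its successor. A step proceeds as follows.

1. If $s_u\ne a_u$, let $i$ be the first block of $a_u$ that is different in $s_u$ or missing from it. Node $u$ sends this block and the number $i$. The prefix $s_u$ becomes the first $i$ blocks of $a_u$.
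2. The successor $v$ replaces $a_v$ by $s_u$ if $s_u$ is better.

The prefix $a_u$ only improves, and $s_u$ is never better than $a_u$. So the block $i$ exists.

Let $z^i$ be the first $i$ blocks of $z$. A prefix begins with $z^i$ exactly when it is at least as good as $z^i$. So once $a_u$ begins with $z^i$, it always does. If $a_u$ begins with $z^i$ and $s_u$ begins with $z^{i-1}$ before a step, then $s_u$ and $a_v$ both begin with $z^i$ after it.

Fix a node whose value is $z$, and let $u$ be $j$ links after it. By induction on $i+j$, the prefix $s_u$ begins with $z^i$ from the end of step $i+j$ onward. Taking $i=q$ and $j\le f-1$ shows that every node holds $z$ after $q+f-1$ steps. ∎

### 3.3 Stage Decision

This stage takes three rounds.

1. Node $R_0$ sends its election result to $W$. Each node $v\notin F$ now has a result $z_v$.
2. Each $v\notin F$ with $z_v\ne x_v$ announces their first difference to all.
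3. Each $v\notin F$ sends to all the pair $(i,\text{bit }i\text{ of }x_v)$, for every position $i$ announced to it.

If the result of the vote is 1, the nodes decide as follows. A node $v\notin F$ outputs $z_v$ if $f+1$ distinct nodes each sent a pair that contradicts $x_v$. Otherwise it outputs $x_v$. A hub node $v$ outputs $x_v$.

**Theorem 6 (Correctness).** *With either election procedure, the algorithm solves consensus.*

**Proof.** Both procedures take at least $f$ rounds, so the vote ends in time. If its result is 0, consistency is clear, and validity holds by Lemma 4(i). Suppose the result is 1.

If some hub node is fault-free, all fault-free $x_v$ are equal by Lemma 4(ii). Only faulty nodes can contradict this value, so every fault-free node outputs it.

Otherwise, all nodes outside $F$ are fault-free and have $z_v=z$. Consider $v\notin F$ with $x_v\ne z$. There are two cases.

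- *$z$ is better than $x_v$.* Then $x_v$ disagrees with $\mu$ at the position that $v$ announces. At least $f+1$ nodes contradict $x_v$ there.
- *$x_v$ is better than $z$.* For each ring node $u$, the value $z$ lies between $x_v$ and $x_u$ in the lexicographic order. So the first difference between $x_v$ and $x_u$ is the first difference between $z$ and one of them, and it has been announced. All $f+1$ ring nodes therefore contradict $x_v$.

Hence every fault-free node outputs $z$.

In all cases the common output is $x_v$ for some fault-free $v$. Validity follows from Lemma 4(i). ∎

### 3.4 Throughput Analysis

Preparation and Decision add eight rounds to the election. A wide link carries at most $(n+1)L+O(\log L)$ bits, and $\delta\le1/(n+1)$. Lemmas 5 and 6 therefore give
$$C_{f+6b+4}(G_\delta)\ge\frac1{5+\log(f/b)},\qquad C_{3(q+f)+5}(G_\delta)\ge\frac1{1+f/q}. \tag{3}$$

**Proof of Theorem 1.** Use the pipelined election, and give each round enough time for its longest permitted messages. One instance then takes time $(1+f/q+(n+2)\delta)L+O(\log L)$. Apply the algorithm to successive $L$-bit pieces of the infinite inputs, and let $L$ and then $q$ grow. This gives $C_{con}(G_\delta)\ge1/(1+(n+2)\delta)$. Together with (1), it shows that $C_{con}(G_\delta)\to1$.

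(a) This follows from Theorem 3, since $C_r$ is nondecreasing in $r$.

(b) The left inequality is trivial for $k>f-2$. Otherwise, apply Theorem 4 with
$$m=1+\Big\lfloor\log\frac f{k+2}\Big\rfloor>\log\frac fk-1 .$$
For the right inequality, apply (3) with $b=\lfloor(k-4)/6\rfloor\ge k/15$, and note that $5+\log15<9$.

(c) The left inequality follows from Theorem 5. For the right one, apply (3) with $q=\lfloor(r-5)/3\rfloor-f$. Since $r\ge12f\ge36$, we have $q\ge r/4-7/3\ge r/6$. ∎

## 4 Complete Networks with $f+7$ Rounds

In this section we prove Theorem 2. Let $C=C_{con}(G)$, which we may assume is positive. Let $G^*$ be the directed graph of links with capacity at least $C/n^2$.

**Lemma 7.** *Let $S$ be a set of at most $f$ nodes.*

*(i) If $S$ is nonempty, at least $f+1$ nodes outside $S$ have links of $G^*$ into $S$.*

*(ii) The nodes of $S$ can be assigned distinct in-neighbors in $G^*$, all outside $S$.*

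*(iii) The graph $G^*-S$ is connected when directions are ignored.*

**Proof.** (i) Otherwise, choose $\gamma$ in the cut bound to avoid all these nodes. The bound is then less than $C$.

(ii) By (i), each nonempty $S'\subseteq S$ has at least $f+1-|S\setminus S'|>|S'|$ in-neighbors outside $S$. Apply Hall's theorem.

(iii) This is the standard fooling argument for equality; [2] has the corresponding bound for broadcast. Suppose $V\setminus S$ splits into two nonempty parts with no link of $G^*$ between them. The links between the parts have total capacity $c<C$. Take an algorithm with throughput greater than some $c'>c$. Let $S$ be faulty and silent, and give all other nodes the same uniformly random input.

For large $t$, the first $\lceil c't\rceil$ bits are output by time $t$ with probability at least $1/2$. These executions cover at least $2^{c't-1}$ prefixes, while at most $ct$ bits pass between the parts. So two of them have different prefixes and the same traffic between the parts. Giving one input to each part violates consistency. ∎

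The algorithm floods values through $G^*$ and checks them at the same time. If flooding is slow, the checks expose disjoint pairs of nodes that each contain a faulty node. Removing these pairs, as in player elimination [13], makes agreement on later checks faster. The nodes cannot know in time which pairs to remove. They therefore run agreement for every choice, and select among the results at the end.

### 4.1 Flooding

Add a loop at every node of $G^*$. A *route of length $t$* is a directed walk $(w_0,\dots,w_t)$ in $G^*$. Initially, node $v$ holds its input under the route $(v)$.

In round $t=1,\dots,f+2$, node $v$ forwards the values it holds under routes of length $t-1$ on all its outgoing links in $G^*$. The receiver holds each value under the extended route, and accepts at most one value per route. For $t\ge6$, two restrictions apply.

1. Node $v$ skips the route $(w_0,\dots,w_{t-1})$ unless $w_{t-5}$ has told $v$ that it *approves* $(w_0,\dots,w_{t-5})$. Approvals are defined below and arrive in round $t-1$.
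2. The remaining routes are grouped by their last five nodes. If all routes in a group carry the same value, $v$ sends it once, with the list of routes. Otherwise $v$ skips the group.

A fault-free node thus sends at most $n^4$ values per link per round. Let $\Lambda_v(t)$ be the set of values that $v$ holds under routes of length at most $t$.

### 4.2 Checking

For each $s=1,\dots,f+2$, every node $v$ performs *check $s$*. All messages in the checks are short.

- **Round $s+1$.** Send the separators of $\Lambda_v(s)$ to all. Let $K_v$ be the set of positions received.
- **Round $s+2$.** Send to all the pairs $(i,\text{bit }i\text{ of the input})$ for $i\in K_v$. Let $D_v$ be the set of positions in the pairs received. Raise a permanent *alarm* if, for some $i$, each of $(i,0)$ and $(i,1)$ came from at least $f+1$ nodes.
- **Round $s+3$.** Send to all a *report*. It contains the alarm flag, $K_v$, $D_v$, and the restrictions to $D_v$ of the input and of the members of $\Lambda_v(1)$. If there is no alarm, also *confirm* to all every pair that came from at least $f+1$ nodes.
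- **Round $s+4$.** Consider the pairs that were confirmed by at least $f+1$ nodes and whose positions are separators of $\Lambda_v(s)$. Approve, to all, each held route of length $s$ whose value agrees with all these pairs.

For $s\ge2$, every set $P$ of $n-2(s-2)$ nodes runs classical consensus on each of the $n$ reports of check $s$. It starts in round $s+4$ and tolerates $g=f-s+2$ faults. Note that $|P|>3g$. The nodes of $P$ then send their results to all, in round
$$(s+3)+(g+1)+1=f+7 .$$

Call $P$ *sound* for check $s$ if it contains at most $g$ faulty nodes. In that case, taking majorities over $P$ gives all fault-free nodes the same $n$ reports, and the reports of fault-free nodes are correct.

### 4.3 Decision

After round $f+7$, each node performs the following computation locally, making all choices by a fixed rule. Start with $s=2$ and $P=V$.

1. Read the reports of check $s$ as agreed by $P$. Let $J$ be the set of positions that lie in at least $f+1$ of the reported sets $K_v$.
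2. If $f+1$ reports contain an alarm, or no $n-f$ reports give the same restriction of the input to $J$, output the default value and stop. Otherwise call a value *good* if it has this common restriction.
3. Call a node *late* if its report shows neither a good input nor a good member of $\Lambda_v(1)$. If at most $s-2$ nodes are late, output the good member of the node's own set $\Lambda(s)$ and stop.
4. Otherwise, let $S$ be the set of nodes that do not report a good input. It has at most $f$ nodes and contains every late node. By Lemma 7(ii), pair $s-1$ late nodes with distinct in-neighbors outside $S$. Let $P$ be $V$ minus these pairs, increase $s$ by one, and return to step 1.

**Theorem 7 (Correctness).** *This algorithm solves consensus.*

**Proof.** *Every set $P$ that is used is sound.* This holds for $P=V$. Assume it for the current check. Then all fault-free nodes compute the same $J$ and take the same branch.

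For each fault-free $v$, the set $J$ contains the separators of $\Lambda_v(s)$, and hence those of its earlier sets. Also $J\subseteq D_v$, because every position in $J$ was sent to all by a fault-free node in round $s+2$. So the report of $v$ shows correctly whether its input is good and whether $\Lambda_v(1)$ has a good member.

If both nodes of a pair in step 4 were fault-free, the late node would have received a good input in round 1. So every pair contains a faulty node, and the next $P$ is sound. At most $f$ nodes are late, so the computation stops by $s=f+2$.

If it stops at step 2, the outputs agree. Suppose from now on that it stops at step 3 of check $s$.

*Approvals are correct.* Let $w$ be fault-free, let $s'\le s$, and let $i$ be a separator of $\Lambda_w(s')$. Let $\sigma_i$ be the bit of good values at position $i$. At least $n-2f\ge f+1$ fault-free nodes have good inputs, and they send $(i,\sigma_i)$ in check $s'$. So each fault-free node either has an alarm and confirms nothing, or confirms $(i,\sigma_i)$ and not the opposite pair.

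At most $f$ fault-free nodes have an alarm, since step 2 did not apply. Thus $w$ receives at least $f+1$ confirmations of $(i,\sigma_i)$ and at most $f$ of the opposite pair. Consequently, all routes of length $s'$ that $w$ approves carry the same value. They include every route of that length under which $w$ holds a good value.

*Good values travel without delay.* Let $(w_0,\dots,w_t)$ be a route with $1\le t\le s$ and $w_1,\dots,w_t$ fault-free. If $w_1$ holds a good value under $(w_0,w_1)$, then $w_t$ holds it under the whole route.

This follows by induction on $t$. For $t\ge6$, the fault-free node $w_{t-5}$ approves its part of the route. Every route in the same group ends in the same five fault-free nodes, so it carries the single value that $w_{t-5}$ approved. Neither restriction stops the value.

*Consistency.* Every fault-free late node is reachable in $G^*$ from a fault-free node that is not late, along a path whose other nodes are fault-free and late. Otherwise, Lemma 7(i) would give the set of unreachable such nodes a fault-free in-neighbor outside that set, a contradiction. These paths have at most $s-2$ links.

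Padding with loops, every fault-free $v$ therefore holds a good value $x_v$ under a route of length $s-1$ of the kind just considered. It is the only good member of $\Lambda_v(s)$, because $J$ contains the separators of that set. If $(u,v)$ is a link of $G^*$ between fault-free nodes, then $x_u\in\Lambda_v(s)$, so $x_u=x_v$. By Lemma 7(iii), all fault-free outputs are equal.

*Validity.* If all fault-free inputs equal $x$, no fault-free node raises an alarm, and $n-f$ reports give the restriction of $x$. So step 2 never outputs the default. The value $x$ is good and lies in every fault-free set $\Lambda_v(s)$, so it is the output. ∎

### 4.4 Throughput Analysis

Each link of $G^*$ carries at most $(f+2)n^4L+O(\log L)\le n^5L+O(\log L)$ bits and has capacity at least $C/n^2$. All other links carry only short messages. Hence $C_{f+7}(G)\ge C/n^7$, which proves Theorem 2.

Two gaps remain. The least number of rounds that guarantees a positive fraction of the capacity in all complete $n$-node networks lies between $f+3$ and $f+7$. Also, the matching algorithms of Section 3 are specific to $G_\delta$. Over all complete networks, the largest loss with $f+7$ rounds lies between $\log f-O(1)$ and $n^7$.
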